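\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Proof of the Feasibility Condition for\\
Quantum Secret Sharing with Classical and Quantum Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum secret is to be distributed over classical and quantum shares so that qualified sets of shares recover it exactly and all other sets learn nothing. Sun showed that this is possible if and only if every two qualified sets have a common quantum share. His proof of sufficiency relies on the existence theorem for quantum secret sharing with general access structures. We give a short proof from first principles. Each minimal qualified set receives two additive sharings: one of the secret, prepared in superposition, and one of a random phase key. Decoding and security both follow from a single observation about translating additive sharings, and neither direction of the proof uses an earlier coding theorem or strong subadditivity. By applying the same encoder to other linear sharings, and adding superdense coding and standard entropy inequalities, we also recover Sun's optimal share rate regions, namely those of twin threshold structures and of six structures with two quantum shares and at most two classical shares.
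\end{abstract}

\section{Introduction}

What goes wrong if we share a quantum secret by simply running a classical scheme in superposition? Take the most elementary classical scheme, in which every minimal qualified set receives random digits that add up to the secret digit $s$ \cite{ISN,BL}. Two difficulties appear. First, it is no longer enough for a qualified set to read $s$. It must also erase $s$ from everyone else's digits, or the superposition is lost. Second, a forbidden set that knows nothing about $s$ may still learn about the relative phases between different values of $s$.

Each difficulty has a one-step remedy. If a qualified set holds a quantum digit in every one of the sums, it erases $s$ by subtracting $s$ once from each sum. The relative phases are hidden by a random phase, whose key is shared by the same classical scheme. This note shows that nothing more is needed.

\subsection{Quantum Secret Sharing}

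Quantum secret sharing was introduced in \cite{HBB,CGL}, and schemes in which some shares are classical were developed in \cite{NMI,SS}. Sun \cite{Sun} fixed in advance which shares are classical and proved that an access structure is feasible exactly when every two qualified sets have a common quantum share. This characterization is our main subject.

The necessity of the condition is a no-cloning argument, and most of the work lies in sufficiency. For that direction, \cite{Sun} follows Nascimento, Mueller-Quade and Imai \cite{NMI}. The secret is encrypted with the quantum one-time pad \cite{AMTW}, the key is shared classically, and the ciphertext is shared by a fully quantum scheme for a general access structure. The last ingredient is a theorem in its own right, with several known proofs. Gottesman \cite{Gottesman} uses induction on the number of shares, purification, and concatenation with polynomial threshold codes. Smith \cite{Smith} runs a monotone span program in superposition, after extending the access structure to a self-dual one. Hayden and May \cite{HM} combine the one-time pad and classical sharing with a codeword-stabilized code on the edges of a complete graph. Khanian et al.\ \cite[Appendix B]{Khanian} build a stabilizer state with a pair of generators for each minimal qualified set, then deduce recovery and security from the stabilizer group.

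We next describe what is new here and what is borrowed. Our proof (Section~\ref{sec:iff}) treats classical and quantum shares together and does not pass through the fully quantum theorem, which comes out as a special case. It needs no induction, threshold code, self-dual extension or stabilizer formalism. The encoder and the decoder are one formula each. The closest earlier work is \cite{Smith}, from which we take the idea of running a linear scheme in superposition and decoding with one vector that reads the secret and one that shifts it. For additive sharings the resulting code is a variant of Shor's code \cite{Shor}. Protecting a quantum code with a classically shared key is the method of \cite{NMI} (see also \cite{CGLR}), and Gheorghiu \cite{Gheorghiu} observed that part of the one-time pad can suffice. Our contribution is the observation that one additive scheme, used once for the secret and once for a phase, settles every feasible access structure, together with the short verification.

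The remaining theorems of \cite{Sun} determine optimal share sizes for particular access structures. We prove them as well, in Sections~\ref{sec:twin} and~\ref{sec:small}. The optimal codes there are essentially the known ones \cite{Shamir,CGL,SS,Sun}, but we verify them by reusing the argument of Section~\ref{sec:iff}. Those sections are not needed for the feasibility theorem.

\section{Problem Statement}

We use the model of \cite{Sun}. The secret $Q_0$ consists of $\lambda_0\ge1$ qudits of dimension $q\ge 2$ and is maximally entangled with a reference system $R$. A scheme is a quantum channel from $Q_0$ to classical shares $\cY=\{Y_1,\dots,Y_{N_1}\}$ and quantum shares $\cQ=\{Q_1,\dots,Q_{N_2}\}$. The share $Y_i$ has $\lambda_i^Y$ $q$-ary digits and the share $Q_j$ has $\lambda_j^Q$ qudits. The joint state of $R$ and the shares is denoted by $\rho$. Entropies are in base $q$, so $H(R)=\lambda_0$.

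An \emph{access structure} $\cA$ is a nonempty family of sets of shares that is closed under taking supersets. Its members are \emph{qualified} and all other sets of shares are \emph{forbidden}. The family of minimal qualified sets is $\cD$. A scheme must satisfy the decoding and security constraints
\begin{align}
I(R;D)_\rho&=2\lambda_0 &&\text{for every qualified set } D, \label{dec}\\
I(R;S)_\rho&=0 &&\text{for every forbidden set } S. \label{sec}
\end{align}
Constraint (\ref{sec}) is equivalent to $\rho_{RS}$ being a product state.

The \emph{share rates} are $R_i^Y=\lambda_i^Y/\lambda_0$ and $R_j^Q=\lambda_j^Q/\lambda_0$. A tuple is \emph{achievable} if some scheme, for some $q$ and $\lambda_0$, has rates no larger in any coordinate. The closure of the set of achievable tuples is $\cR^*$. Thus $\cR^*\neq\emptyset$ means that a scheme exists.

\section{Results}

All four statements below are from \cite{Sun}. The first is the feasibility condition, in which $D_1=D_2$ is allowed.

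\begin{theorem}\label{thm:iff}
For every access structure $\cA$, we have $\cR^*\ne\emptyset$ if and only if
\begin{equation}
D_1\cap D_2\cap\cQ\neq\emptyset\quad\text{for all } D_1,D_2\in\cA. \label{cond}
\end{equation}
\end{theorem}

Theorem~\ref{thm:iff} is proved in Section~\ref{sec:iff}. The scheme given there works for every $q\ge2$ with $\lambda_0=1$, and a share that lies in $m$ minimal qualified sets has size $2m$. The case $N_1=0$ is the theorem of Gottesman and Smith \cite{Gottesman,Smith}.

The second statement concerns twin threshold structures.

\begin{theorem}\label{thm:twin}
Let $1\le K_1\le N_1$ and $N_2/2<K_2\le N_2$. Suppose that a set is qualified exactly when it has at least $K_1$ classical shares and at least $K_2$ quantum shares. Then $\cR^*$ is the set of tuples with $R_i^Y\ge2$ for all $i$ and $R_j^Q\ge1$ for all $j$.
\end{theorem}

Theorem~\ref{thm:twin} is proved in Section~\ref{sec:twin}. The last two statements concern structures with two quantum shares, where a bound on the sum of the quantum rates appears.

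\begin{theorem}\label{thm:21}
Let $N_1=1$, $N_2=2$ and $\cD=\{\{Y_1,Q_1\},\{Q_1,Q_2\}\}$. Then $\cR^*$ is the set of tuples with $R_1^Y\ge2$, $R_1^Q\ge1$, $R_2^Q\ge1$ and $R_1^Q+R_2^Q\ge3$.
\end{theorem}

\begin{theorem}\label{thm:22}
Let $N_1=N_2=2$ and let $\cD$ be one of
\begin{enumerate}
\item $\{\{Y_1,Y_2,Q_1\},\{Q_1,Q_2\}\}$,
\item $\{\{Y_1,Q_1\},\{Y_2,Q_1,Q_2\}\}$,
\item $\{\{Y_1,Y_2,Q_1\},\{Y_2,Q_1,Q_2\}\}$,
\item $\{\{Y_1,Q_1\},\{Y_2,Q_1\},\{Q_1,Q_2\}\}$,
\item $\{\{Y_1,Y_2,Q_1\},\{Y_1,Q_1,Q_2\},\{Y_2,Q_1,Q_2\}\}$.
\end{enumerate}
Then $\cR^*$ is the set of tuples with $R_1^Y,R_2^Y\ge2$, $R_1^Q,R_2^Q\ge1$ and $R_1^Q+R_2^Q\ge3$.
\end{theorem}

Theorems~\ref{thm:21} and~\ref{thm:22} are proved together in Section~\ref{sec:small}.

\section{Proof of Theorem \ref{thm:iff}}\label{sec:iff}

\subsection{Achievability}\label{sec:ach}

Assume (\ref{cond}). Fix any $q\ge2$, and let $\lambda_0=1$ and $\omega=e^{2\pi i/q}$. A \emph{sharing} of $s\in\mathbb{Z}_q$ is an array $x=(x_{M,P})_{M\in\cD,\,P\in M}$ over $\mathbb{Z}_q$ such that
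\[
\sum_{P\in M}x_{M,P}=s\quad\text{for every } M\in\cD .
\]
The entry $x_{M,P}$ belongs to the share $P$. Let $C_s$ be the set of sharings of $s$. We use one observation.

\begin{quote}
$(*)$ If a set $T$ of shares meets every $M\in\cD$, then some $e\in C_1$ is zero outside $T$. Adding $se$ maps $C_0$ bijectively onto $C_s$ and changes only entries that belong to $T$.
\end{quote}
Indeed, for each $M$ put a $1$ at one member of $M\cap T$ and $0$ at the other members of $M$.

\paragraph{Encoding.}
Let $\ket{C_s}$ be the uniform superposition of the basis states $\ket{x}$ with $x\in C_s$. These states are orthonormal. Choose $b\in\mathbb{Z}_q$ uniformly, then $y\in C_b$ uniformly, and encode the secret by
\begin{equation}
\ket{s}\longmapsto\omega^{bs}\ket{C_s}\ket{y}. \label{enc}
\end{equation}
Give each share its entries of both arrays, and measure the entries of the classical shares in the computational basis.

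\paragraph{Decoding.}
Let $D$ be qualified. By (\ref{cond}), the set $D\cap\cQ$ meets every member of $\cD$, so $(*)$ gives $e\in C_1$ that is zero outside $D\cap\cQ$. Fix $M\in\cD$ with $M\subseteq D$. The set $D$ applies the isometry
\begin{equation}
\ket{x}\ket{y}\longmapsto\omega^{-bs}\ket{x-se}\ket{y}\ket{s}_{\hat Q},
\qquad s=\sum_{P\in M}x_{M,P},\quad b=\sum_{P\in M}y_{M,P}, \label{decoder}
\end{equation}
where $\hat Q$ is a new qudit. This map involves only entries of $D$. It uses the entries of classical shares only as controls, so it commutes with their measurement, which we may postpone. Now (\ref{enc}) followed by (\ref{decoder}) is
\[
\ket{s}\longmapsto\ket{C_0}\ket{y}\ket{s}_{\hat Q}.
\]
Hence $R\hat Q$ is maximally entangled and in a product state with everything else. The postponed measurement does not act on $R\hat Q$. Since an isometry on $D$ preserves $I(R;D)$, we get (\ref{dec}).

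\paragraph{Security.}
Before the measurement, the joint state is
\begin{equation}
\frac1{q^2}\sum_{s,t,b}\omega^{b(s-t)}\ket{s}\!\bra{t}_R\otimes\ket{C_s}\!\bra{C_t}\otimes\mu_b , \label{state}
\end{equation}
where $\mu_b$ is the uniform mixture of the states $\ket{y}$ with $y\in C_b$. Let $S$ be forbidden. It contains no $M\in\cD$, so $(*)$ applies to its complement. Thus the states $\mu_b$ differ from one another by unitaries acting outside $S$, and they have a common marginal $\mu$ on $S$. For the same reason, the states $\ket{C_s}$ have a common marginal $\tau$ on $S$.

Trace out the shares outside $S$ in (\ref{state}). Every $\mu_b$ becomes $\mu$, so the sum over $b$ cancels the terms with $s\neq t$. What remains is
\[
\frac1q\sum_s\ket{s}\!\bra{s}_R\otimes\tau\otimes\mu .
\]
This is a product state between $R$ and $S$, and it stays so when the classical shares are measured. This proves (\ref{sec}).

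\subsection{Converse}

Suppose that a scheme exists and that $D_1\cap D_2\cap\cQ=\emptyset$ for some qualified sets $D_1,D_2$. Make a second copy of every classical share and purify the resulting state. Let $E$ consist of all systems other than $R$ and $D_1$. Purity gives $H(R,D_1)=H(E)$ and $H(R,E)=H(D_1)$, so
\[
I(R;D_1)+I(R;E)=2H(R).
\]
By (\ref{dec}), $I(R;E)=0$, so $R$ and $E$ are in a product state. But $E$ contains the quantum shares of $D_2$ and copies of its classical shares, and the joint state of these with $R$ is $\rho_{RD_2}$. Hence $I(R;D_2)_\rho=0$, which contradicts (\ref{dec}). \hfill$\square$

\section{Proof of Theorem \ref{thm:twin}}\label{sec:twin}

\subsection{Achievability}

To reach optimal rates, we replace the additive sharings by shorter ones. Let $q$ be prime. A \emph{linear sharing} is a subspace $C\subseteq\mathbb{F}_q^n$ with a nonzero linear functional on it, called the \emph{value}. Each coordinate either belongs to one share or is discarded. Let $C_s$ be the set of vectors of value $s$. A set of shares \emph{reads} $C$ if its coordinates determine the value.

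\begin{lemma}\label{lem}
Let $C$ and $C'$ be linear sharings with the following properties.
\begin{enumerate}
\item[(i)] Every qualified set $D$ reads $C$ and $C'$, and some vector in $C_1$ is supported on the coordinates of $D\cap\cQ$.
\item[(ii)] For every forbidden set $S$, some vector in $C_1$ vanishes on $S$. In addition, either (a) some vector in $C_1'$ vanishes on $S$, or (b) the value of $C$ is determined by the coordinates that do not belong to $S\cap\cQ$.
\end{enumerate}
Then the encoder of Section~\ref{sec:ach}, with $y$ drawn uniformly from $C_b'$, satisfies (\ref{dec}) and (\ref{sec}).
\end{lemma}

\begin{proof}
The decoding argument used only (i), with the two sums in (\ref{decoder}) now replaced by the functions through which $D$ reads $C$ and $C'$. The security argument is unchanged in case (a). In case (b), two vectors of $C$ with different values differ in a coordinate that is measured or traced out, so the terms of (\ref{state}) with $s\ne t$ vanish for that reason. The terms with $s=t$ carry no phase, and the marginal of $\ket{C_s}$ on $S$ is again independent of $s$.
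\end{proof}

Take a prime $q>\max(N_1,2K_2-1)$. Let $f$ and $h$ range over polynomials of degree less than $K_1$, and $g$ over polynomials of degree less than $K_2$. Set
\begin{align*}
C&=\{(f(1),\dots,f(N_1),\,g(1),\dots,g(2K_2-1))\}, &&\text{with value } f(0)+g(0),\\
C'&=\{(h(1),\dots,h(N_1))\}, &&\text{with value } h(0).
\end{align*}
The share $Y_i$ holds $f(i)$ and $h(i)$, the share $Q_j$ holds $g(j)$, and the coordinates $g(j)$ with $j>N_2$ are discarded. The rates are $R_i^Y=2$ and $R_j^Q=1$. To check Lemma~\ref{lem}, put $p_J(z)=\prod_{j\in J}(1-z/j)$. This polynomial has degree $|J|$, vanishes on $J$, and equals $1$ at $0$.

A qualified set reads $C$ and $C'$ by interpolation. The set $J$ of points whose $g$-coordinates it lacks has size at most $K_2-1$, so $(f,g)=(0,p_J)$ gives (i).

If $S$ has fewer than $K_1$ classical shares, let $J$ be their index set. Then $(f,g)=(p_J,0)$ and $h=p_J$ give (ii) with (a). Every other forbidden set $S$ has fewer than $K_2$ quantum shares; let $J$ be their index set. Then $(f,g)=(0,p_J)$ vanishes on $S$. All the $f$-coordinates and at least $K_2$ of the $g$-coordinates lie outside $S\cap\cQ$, which gives (b).

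\subsection{Converse}\label{sec:single}

This step is the argument of \cite{Sun} (see also \cite{IMNTW}). Here and in Section~\ref{sec:sum} we use the following standard facts \cite{Wilde}. Conditional mutual information is nonnegative, $|H(A\mid B)|\le H(A)\le\log_q\dim A$, and $H(A\mid B)\ge0$ when $A$ or $B$ is classical.

In any access structure, let $P$ be a share in a minimal qualified set $M$. Then $S=M\setminus\{P\}$ is forbidden, so (\ref{dec}) and (\ref{sec}) give
\[
2\lambda_0=I(R;P\mid S)=H(P\mid S)-H(P\mid R,S)\le
\begin{cases}
H(P)&\text{if $P$ is classical},\\
2H(P)&\text{if $P$ is quantum}.
\end{cases}
\]
So $P$ has rate at least $2$ if it is classical and at least $1$ if it is quantum. In a twin threshold structure, every share lies in a minimal qualified set. \hfill$\square$

\section{Proof of Theorems \ref{thm:21} and \ref{thm:22}}\label{sec:small}

The six structures are handled at once through the following table. Its second column is used in the converse. The last three columns list the classical sharings of \cite{Sun}, with $a,r\in\mathbb{F}_3$.

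\begin{center}
\begin{tabular}{l|c|ccc}
Structure & $S$ & $Y_1$ & $Y_2$ & $Q_2$\\ \hline
Theorem~\ref{thm:21} & $\{Q_1\}$ & $a$ & -- & $a$\\
Theorem~\ref{thm:22}, case 1 & $\{Q_1\}$ & $r$ & $a+r$ & $a$\\
Theorem~\ref{thm:22}, case 2 & $\{Y_2,Q_1\}$ & $a$ & $a+r$ & $r$\\
Theorem~\ref{thm:22}, case 3 & $\{Y_2,Q_1\}$ & $r$ & $a+r$ & $r$\\
Theorem~\ref{thm:22}, case 4 & $\{Q_1\}$ & $a$ & $a$ & $a$\\
Theorem~\ref{thm:22}, case 5 & $\{Y_2,Q_1\}$ & $r$ & $a+r$ & $a+2r$
\end{tabular}
\end{center}

\subsection{Converse}\label{sec:sum}

Every share lies in a minimal qualified set, so the individual bounds follow from Section~\ref{sec:single}. For the sum bound we condense the calculation of \cite{Sun}. In each row, $S$ is forbidden while $S\cup\cY$ and $S\cup\cQ$ are qualified. Put $V=S\cap\cY$ and $W=\cY\setminus S$. Then
\begin{align*}
2\lambda_0=I(R;W\mid S)&\le I(R,\cQ;W\mid V)\le H(R,\cQ\mid V)\\
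&=H(\cQ\mid V)+H(R\mid V,\cQ)\le\lambda_1^Q+\lambda_2^Q-\lambda_0 .
\end{align*}
The first inequality follows from the chain rule and the nonnegativity of conditional mutual information. The second is $H(R,\cQ\mid\cY)\ge0$. The last uses $H(R\mid V,\cQ)=-\lambda_0$, which is (\ref{dec}) for $V\cup\cQ=S\cup\cQ$. Hence $R_1^Q+R_2^Q\ge3$.

\subsection{Achievability}

We reach the two corners $(R_1^Q,R_2^Q)=(1,2)$ and $(2,1)$ with $q=3$ and all classical rates equal to $2$. Running the two schemes on separate qudits of the secret then gives the rational points between the corners. Enlarging rates and taking the closure gives the whole region.

\paragraph{The corner $(1,2)$.}
Treat $Q_2$ as a classical share, so that $Q_1$ is the only quantum share. Every qualified set contains $Q_1$. Let $C'$ be the linear sharing in the relevant row of the table, with value $a$. By inspection, a set $T$ of shares other than $Q_1$ reads $C'$ if $T\cup\{Q_1\}$ is qualified, and otherwise some vector in $C_1'$ vanishes on $T$. Obtain $C$ from $C'$ by appending a free coordinate $z$ that belongs to $Q_1$, and give it the value $a+z$.

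The vector with $a=r=0$ and $z=1$ lies in $C_1$ and is supported on $Q_1$. This gives (i) of Lemma~\ref{lem}. It also gives (ii) for forbidden sets that omit $Q_1$, since (b) is trivial for them. For a forbidden set $T\cup\{Q_1\}$, a vector in $C_1'$ that vanishes on $T$, extended by $z=0$, gives (ii) with (a). The share $Q_1$ has one qudit and every other share has two digits.

\paragraph{The corner $(2,1)$.}
As in \cite{Sun}, replace the two digits $(u,v)$ of $Q_2$ in the preceding scheme by their superdense encoding \cite{BW},
\[
\frac1{\sqrt3}\sum_{t\in\mathbb{F}_3}\omega^{vt}\ket{t}\ket{t+u}.
\]
Append the first qudit to $Q_1$ and let the second be the new $Q_2$. These nine states are orthonormal and have maximally mixed marginals. A set containing both $Q_1$ and $Q_2$ therefore holds an isometric image of what it held before. A set containing $Q_1$ but not $Q_2$ gains only an independent maximally mixed qudit. A set without $Q_1$ is forbidden, and the only possible change for it is that $Q_2$ becomes an independent maximally mixed qudit. So (\ref{dec}) and (\ref{sec}) still hold. \hfill$\square$

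\end{document}
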